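# The Price of Selectivity in Generative Adversarial Ranking Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial ranking nets (GARNet) append a generated sample to a ranked list of real samples and train a ranker with one listwise loss. We ask how selective the generator can be made by changing that loss. We study population equilibria with noiseless preferences over $l$ independent samples, ordered by a continuous property, and a generator that maximizes its score. We allow every differentiable, convex, shift-invariant and order-sensitive loss that is not minimized by constant scores. In this class, pairwise preferences suffice to confine the generator to any top fraction $t$ of the data. The price is the ranker's score range, measured in units of the gap between the top score and the score at rank $t$. For pairs, the least possible range is $\exp(\Theta(t^{-3}))$. For each fixed $l\ge3$, its logarithm lies between $\Omega(t^{-1/(1/2+\dots+1/l)})$ and $t^{-1/(1/3+\dots+1/(l+1))-o(1)}$. ListNet, ListMLE and RankNet cannot reach arbitrarily small $t$ at any range.

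**Keywords:** Generative Adversarial Network, User Preferences, Adversarial Ranking, Order-Sensitive Loss, Lower Bounds

## 1. Introduction

A generative adversarial network (Goodfellow et al., 2014) imitates all of its training data, whereas a user often wants only the best part of it. GARNet (Yao et al., 2024) addresses this with preferences collected on real samples. A generated sample is appended to each ranked list. A ranker is trained by the ListNet loss to reproduce the list with the generated sample last, and a generator is trained to raise the score of that sample.

For full preferences over finitely many classes, Yao et al. (2024, Corollary 7) argue that a steep target score vector makes the generator learn the best class. Their results with short lists are weaker. On MNIST, they isolate the best of ten classes using lists of length at least seven. With pairwise preferences on two continuous attributes, they report that over 95% and over 75% of the generated images fall in the top *half* of the data.

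This raises the question of what limits the method: the score vector, the ListNet loss, or the game itself. We optimize over a broad class of ranking losses and find that the game imposes a limit of its own. In the population model of Section 2.2, our contributions are as follows.

- For pairwise preferences, we construct a loss whose equilibrium generator produces only the top fraction $t\le1/2$ of the data, with score range at most $\exp(3t^{-3})$. Every admissible loss needs range at least $\exp(t^{-3}/240-1)$ (Theorem 7).
- For every fixed list length $l$, we show that the least range is exponential in a power of $1/t$. Our lower and upper bounds on that power differ for $l\ge3$, but both are asymptotic to $1/\ln l$ (Theorem 9).
- We show that the standard losses keep the generated density below $l^2$ times the data density (Proposition 10). In contrast, a loss that treats the generated sample separately needs range only $2/t$ (Section 6).

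## 2. Background and Problem Statement

We first review work on ranking losses and the scores they produce, and then state the problem.

### 2.1 Ranking Losses and Their Scores

RankNet (Burges et al., 2005), ListNet (Cao et al., 2007) and ListMLE (Xia et al., 2008) are convex losses that do not increase when an inverted pair of scores is corrected. This exchange property was studied by Hollander et al. (1977). Xia et al. (2008) use a version of it, called order sensitivity, to prove consistency.

Impossibility results for whole classes of convex ranking losses were given by Duchi et al. (2010) and Calauzènes et al. (2012). They concern consistency under noisy supervision and involve no generator.

The closest analysis of scores is that of Song et al. (2023). They maximize an increasing concave pairwise utility $\varphi$ over rewards confined to $[0,1]$. When $\varphi'(0)<\infty$ and $\varphi'(1)>0$, they show that a limiting fraction of at least $\varphi'(1)/(\varphi'(0)+\varphi'(1))$ of the items ties at the top reward. A tie at the top is also central here, and we likewise start from first-order conditions. In our setting the adversary creates the tie, and the lower bounds hold uniformly over the loss.

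### 2.2 Our Problem: Selectivity versus Score Range

Let $P$ be the data distribution on $\mathcal X$, and let $o$ be a property whose distribution under $P$ has no atoms. The *rank* of $x$ is $U(x)=P(o(X)>o(x))$. It is uniform on $(0,1)$ under $P$, and small ranks are preferred.

A preference $s=(s^1,\dots,s^l)$ consists of $l\ge2$ independent samples from $P$, sorted so that their ranks satisfy $u_1<\dots<u_l$. Given a generated distribution $Q$, the ranker maximizes

$$
V(R,Q)=\mathbb E_{s,\;x_g\sim Q}\,\Phi\big(R(s^1),\dots,R(s^l),R(x_g)\big),
$$

where $x_g$ is independent of $s$ and $-\Phi$ is the ranking loss.

**Definition 1 (Admissible objective)** *A function $\Phi:\mathbb R^{l+1}\to\mathbb R$ is admissible if*

- *(A1) it is concave and continuously differentiable;*
- *(A2) it is unchanged when one constant is added to all coordinates;*
- *(A3) whenever $i<j$ and $r_i<r_j$, exchanging $r_i$ and $r_j$ does not decrease $\Phi(r)$;*
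- *(A4) $\nabla\Phi(0)\ne0$.*

**Example.** GARNet uses $\Phi(r)=\sum_iq_ir_i-\ln\sum_ie^{r_i}$, which is admissible for every nonincreasing, nonuniform probability vector $q$. So are the ListMLE objective $\sum_i(r_i-\ln\sum_{j\ge i}e^{r_j})$ and the RankNet objective $-\sum_{i<j}\ln(1+e^{r_j-r_i})$.

**Definition 2 (Equilibrium)** *A pair $(R,Q)$ is an equilibrium if $R$ maximizes $V(\cdot,Q)$ among bounded measurable functions and $Q(R=\sup R)=1$.*

The second condition says that the generator maximizes its score, which is how Yao et al. (2024, Proposition 8) interpret its update. It is the best-response condition for any payoff that increases strictly with $R(x_g)$. Their ListNet payoff does so as long as the expected top-one probability of $x_g$ is below its target, and always when the target is one-hot.

**Definition 3 (Cutoff and score range)** *The deficit of a ranker is $d=\sup R-R$. Its profile is the quantile function $h(u)=\inf\{y:P(d\le y)\ge u\}$, with $h(0)=0$. Its cutoff is $\alpha=P(d=0)$. Its score range at rank $t$ is*

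$$\rho(t)=h(1)/h(t),$$

*with $\rho(t)=\infty$ if $h(t)=0$. Let $\Lambda_l(t)$ be the infimum of $\ln\rho(t)$ over all admissible objectives and their equilibria.*

Lemma 5 shows that an equilibrium generator covers exactly the top fraction $\alpha$ of the data. Since $\rho(t)<\infty$ exactly when $\alpha<t$, the quantity $\Lambda_l(t)$ measures the cost of keeping the generator strictly inside the top fraction $t$. Shifting or rescaling the scores does not change $\rho$.

## 3. Equilibria of Adversarial Ranking

For deficits $d_1,\dots,d_l\ge0$, write

$$\nabla\Phi(-d_1,\dots,-d_l,0)=(g_1,\dots,g_l,-\omega).$$

Let $g_i^0$ and $\omega_0$ be the values at zero deficits. For a deficit function $d$, take $d_i=d(s^i)$ and put $\bar\omega=\mathbb E\,\omega$.

**Lemma 4** *For an admissible objective,*

$$\sum_ig_i=\omega\ge0,\qquad g_i\ge-\omega,\qquad\sum_i|g_i|\le2l\omega.\tag{1}$$

*Any two deficit vectors satisfy*

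$$\sum_i(d_i'-d_i)g_i\le\sum_i(d_i'-d_i)g_i'\le2l\,\omega'\max_i|d_i'-d_i|.\tag{2}$$

*Moreover, $\omega_0>0$, and $\bar\omega>0$ for every bounded deficit function.*

**Proof** Let $i<j$ and $r_i<r_j$. By (A3) and the tangent inequality, $(r_j-r_i)(\partial_i\Phi-\partial_j\Phi)(r)\ge0$. By continuity, $\partial_i\Phi\ge\partial_j\Phi$ also when $r_i=r_j$. Taking $j=l+1$ gives $g_i\ge-\omega$. Condition (A2) gives $\sum_ig_i=\omega$, and the rest of (1) follows. Eq. (2) is the monotonicity of the gradient of a concave function, combined with (1).

By (1), $\omega=0$ forces the whole gradient to vanish. Hence $\omega_0>0$ by (A4). Suppose $\bar\omega=0$, and let $y$ lie in the support of the law of $d$. By continuity the gradient vanishes at $(-y,\dots,-y,0)$, so this point maximizes $\Phi$. Its value is at most $\Phi(0)-y\omega_0$, so $y=0$, contradicting (A4). ∎

When $d=h\circ U$ with $h$ nondecreasing, write $h_i=h(u_i)$. Define the *force* at rank $u$ by

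$$f(u)=l!\sum_{i=1}^l\int_{u_i=u}g_i,\tag{3}$$

where each integral is over the other $l-1$ ordered ranks. Thus $f(u)$ is $l$ times the mean partial derivative received by an item of rank $u$, and $\int_0^1f=\bar\omega$.

**Lemma 5 (Structure of equilibria)** *Let $(R,Q)$ be an equilibrium of an admissible objective, with profile $h$ and cutoff $\alpha$. Then $(-h\circ U,Q)$ is also an equilibrium, and all equilibria have the same $Q$. We have $\alpha>0$ and*

$$dQ/dP=f(U)/\bar\omega,$$

*where $f$ is a nonzero polynomial on $(0,\alpha)$ and vanishes almost everywhere on $(\alpha,1)$. Moreover, $dQ/dP\le C_l/\alpha$ for a constant depending only on $l$.*

**Proof** By concavity, a pair with $Q(d=0)=1$ is an equilibrium if and only if

$$\mathbb E\sum_i\psi(s^i)g_i=\bar\omega\,\mathbb E_Q\psi\quad\text{for all bounded measurable }\psi.\tag{4}$$

Put $J(d)=\mathbb E\,\Phi(-d(s^1),\dots,-d(s^l),0)$. For every bounded $d'\ge0$, the tangent inequality and (4) give

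$$J(d')\le J(d)-\bar\omega\,\mathbb E_Qd'\le J(d).$$

If $J(d')=J(d)$, then $\mathbb E_Qd'=0$ and the tangent inequality is almost surely an equality. A differentiable concave function has the same gradient at all points touched by one tangent plane. So the gradients for $d$ and $d'$ agree almost surely.

This applies to $d'=h\circ U$. Indeed, $(d'(s^i))_i$ has the law of the sorted vector $(d(s^i))_i$, so $J(d')\ge J(d)$ by (A3). It also applies to the deficit of any other equilibrium, since both deficits maximize $J$. With (4), this proves the first two claims and the formula for $dQ/dP$.

Since $Q(h(U)=0)=1$, the force vanishes almost everywhere on $(\alpha,1)$. As $\int f>0$, we get $\alpha>0$. The gradient depends on the ranks below $\alpha$ only through their number $k$. On $(0,\alpha)$, therefore, $f$ is a linear combination of the functions $u^{i-1}(\alpha-u)^{k-i}$ with $i\le k\le l$. The density bound follows by rescaling from the equivalence of norms on polynomials of degree below $l$. ∎

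From now on we take $d=h\circ U$. The density bound shows that $Q(U\le t)\ge1/2$ implies $\alpha\le2C_lt$. Up to a constant factor in $t$, our lower bounds thus also cover generators that place only half of their mass in the top fraction $t$.

Our constructions use the following form of the classical subsolution method.

**Lemma 6 (Barrier)** *Let $\underline h$ be zero on $[0,a]$ and positive, continuous and nondecreasing on $(a,1]$. Put $H=\underline h(1)$. Let $\mathcal H\subset L^1$ consist of the nondecreasing functions with $\underline h\le h\le2H$. Let $\Psi_h$, $h\in\mathcal H$, be admissible objectives with uniformly bounded gradients, such that $\Psi_h(r)$ is jointly continuous in $(h,r)$.*

*Suppose that, for each $h\in\mathcal H$, the force computed from $\Psi_h$ and $h$ is negative at every $u\in(a,1)$ with $h(u)=\underline h(u)$. Then*

$$\Lambda_l(t)\le\ln\big(2H/\underline h(t)\big)\qquad\text{for all }t>a.$$

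**Proof** For a large constant $M$, define the admissible objective

$$\Phi_h(r)=\Psi_h(r)-M\sum_{i,j\le l+1}(r_i-r_j-H)_+^2,$$

and let $J_h$ be its functional $J$.

We use the following fixed point theorem (Glicksberg, 1952). A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a normed space to itself, has a fixed point. The set $\mathcal H$ is convex and, by Helly's selection theorem, compact. The value $J_h(h')$ is jointly continuous and is concave in $h'$. Hence some $h\in\mathcal H$ maximizes $J_h$ over $\mathcal H$.

Increasing rearrangement preserves the bounds $\underline h$ and $2H$ and does not decrease $J_h$. So $h$ is optimal among all measurable functions between these bounds. The force $f$ of $\Phi_h$ therefore satisfies, almost everywhere,

$$f\le0\ \text{ on }\{h>\underline h\},\qquad f\ge0\ \text{ on }\{h<2H\}.$$

At deficit $2H$, the penalty adds at least $2MH$ to the partial derivative. For large $M$ this gives $f>0$, so $\{h=2H\}$ is null. At a deficit of at most $H$, the penalty adds a nonpositive amount. By hypothesis, $\{u>a:h(u)=\underline h(u)\}$ is then null too.

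Thus $f\ge0$ almost everywhere, and $f=0$ almost everywhere on $\{h>0\}$. By (4), $R=-h\circ U$ and $Q=f(U)P/\bar\omega$ form an equilibrium of $\Phi_h$. Its range at $t$ is at most $2H/\underline h(t)$. ∎

## 4. Adversarial Ranking from Pairwise Preferences

**Theorem 7 (Cubic law)** *For $0<t\le1/2$,*

$$\frac{t^{-3}}{240}-1\;\le\;\Lambda_2(t)\;\le\;3t^{-3}.$$

**Proof** For the lower bound, fix an equilibrium with $\rho(t)<\infty$. Then $\alpha<t$. Put $K=1+\ln\rho(t)$, and regard $g_i$ and $\omega$ as functions of the two ranks. By concavity, each $g_i$ is nondecreasing in $h_i$ when the other deficit is fixed.

**#1 Prove that $\bar\omega\le3\alpha^2\omega_0$.** Eq. (3) reads

$$f(u)=2\int_u^1g_1(u,v)\,dv+2\int_0^ug_2(w,u)\,dw.$$

For $u<\alpha$ it gives $f(u)=f(\alpha^-)+2(\alpha-u)(g_1^0-g_2^0)$, and $f(\alpha^-)\ge0$ by Lemma 5. The monotonicity of $g_i$ gives $\liminf_{u\downarrow\alpha}f(u)\ge f(\alpha^-)$. Since $f=0$ almost everywhere beyond $\alpha$, we get $f(\alpha^-)=0$. Therefore

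$$\bar\omega=\alpha^2(g_1^0-g_2^0)=\alpha^2(\omega_0-2g_2^0)\le3\alpha^2\omega_0.\tag{5}$$

This step uses only $\alpha<1$.

**#2 Prove that $\bar\omega\ge D(1/2)/(2\alpha)$, where $D(v)=\mathbb E[\omega;u_1>v]$.** For $v\ge\alpha$, Eq. (4) with $\psi=\mathbf 1\{U>v\}$ gives

$$D(v)=\mathbb E[-g_2;\ u_1\le v<u_2].$$

By (1), $-g_2\le g_1/2\le\omega$. Hence, for $u_1\le v<u_2$,

$$-g_2(u_1,u_2)\le\tfrac12g_1(u_1,u_2)\le\tfrac12g_1(v,u_2)\le\omega(v,u_2).$$

The function $D$ is Lipschitz, and so for almost every $v\ge\alpha$,

$$D(v)\le2v\int_v^1\omega(v,u_2)\,du_2=-vD'(v).$$

Thus $vD(v)$ is nonincreasing on $[\alpha,1]$. It remains to note that $\bar\omega\ge D(\alpha)$.

**#3 Prove that $D(1/2)\ge\omega_0/(40K)$.** Suppose $0<h_1\le h_2\le\frac32h_1$. We have $g_2^0\ge-\omega_0$ and $g_2=\omega-g_1\le2\omega$. Comparing with zero deficits in (2) gives

$$\tfrac12h_1\omega_0\le h_1g_1^0+h_2g_2^0\le h_1g_1+h_2g_2\le2h_1\omega.$$

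So $\omega\ge\omega_0/4$ on such pairs. Split $(1/2,1]$ into

$$n\le1+\frac{\ln\rho(t)}{\ln(3/2)}\le\frac52K$$

intervals, on each of which $h$ varies by a factor of at most $3/2$. Both ranks fall in the same one of these intervals with probability at least $1/(4n)\ge1/(10K)$. This proves the claim.

Together, the three steps give $K\ge1/(240\alpha^3)$, which implies the lower bound.

**#4 Construct the objective.** Now put $K=3t^{-3}$ and $a=0.95t$, and let $\underline h(u)=e^{Ku}$ for $u>a$. Define

$$\Psi(r)=\phi(2r_1-r_2-r_3),\qquad\phi'(z)=\begin{cases}a^{-3},&z\le e^{Ka},\\(K/\ln z)^3,&z>e^{Ka}.\end{cases}$$

Since $\phi$ is increasing, concave and continuously differentiable, $\Psi$ is admissible.

Let $h\in\mathcal H$ touch the barrier at $u>a$. Then

$$\tfrac12f(u)=2\int_u^1\phi'\big(h(v)-2h(u)\big)\,dv-\int_0^u\phi'\big(h(u)-2h(w)\big)\,dw.$$

The last integral is at least $u\phi'(e^{Ku})=u^{-2}$. Put $\kappa=(\ln3)/K$. For $v\ge u+\kappa$, we have $h(v)-2h(u)\ge e^{K(v-\kappa)}$. Hence

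$$\tfrac12f(u)\le2\kappa a^{-3}+2\int_u^1v^{-3}\,dv-u^{-2}=\frac{2\ln3}{3\cdot0.95^3}-1<0.$$

Lemma 6 with $\Psi_h=\Psi$ gives $\Lambda_2(t)\le\ln2+K(1-t)\le K$. ∎

**Remark 8** *Step #1 shows that, when $\alpha<1$, the generated rank has density $2(\alpha-u)_+/\alpha^2$. Whatever the admissible loss, the generator returns the better of two independent samples from the top fraction $\alpha$. Reaching $\alpha\le0.01$ requires $\rho(1/2)>10^{1800}$, which double-precision scores cannot represent.*

The objective $\Psi$ has the form of Eq. (12) of Yao et al. (2024), with their positive mixing weights replaced by the signed weights $(2,-1)$.

## 5. Adversarial Ranking from Longer Lists

Define

$$\overline\theta_l=\frac12+\frac13+\dots+\frac1l,\qquad\underline\theta_l=\frac13+\frac14+\dots+\frac1{l+1}.$$

These differ by less than $1/2$, and both equal $\ln l+O(1)$.

**Theorem 9 (Harmonic exponents)** *For each fixed $l\ge2$ there is $c_l>0$ such that, as $t\to0$,*

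$$c_l\,t^{-1/\overline\theta_l}-1\;\le\;\Lambda_l(t)\;\le\;t^{-1/\underline\theta_l-o(1)}.$$

We prove the lower bound here and give the construction in Appendix A. The idea is to weight each list by $\omega$. Almost all of this weight lies on lists whose best item has rank $O(t)$. By induction, it lies on lists whose later items also have small ranks. Making $k$ items nearly tie costs a factor of order $(\ln\rho)^{k-1}$ in probability, and these costs produce the harmonic sum.

**Proof of the lower bound** Fix an equilibrium with $\rho(t)<\infty$, and put $K=1+\ln\rho(t)$. Rescale $\Phi$ so that $\bar\omega=1$. Then $\nu(E)=\mathbb E[\omega;E]$ is a probability measure on lists. Set $u_{l+1}=1$. For $y>0$, define

$$A_y(s)=\sum_i(1-h_i/y)_+\,g_i.$$

By (4) and (1), $\mathbb EA_y=1$ and $|A_y|\le2l\omega$.

Suppose another list $s'$ satisfies $|h_i'-\max(h_i,y)|\le\eta y$ for all $i$, where $\eta\le1$. Then $h_i'-h_i$ is within $\eta y$ of $(y-h_i)_+$, so (1) and (2) give

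$$A_y(s)\le2l\eta\,\omega(s)+4l\,\omega(s').\tag{6}$$

We will choose $s'$ at random. If its law on an event $E$ has density at most $\gamma$ relative to the law of a preference, then $\mathbb E[\omega(s');E]\le\gamma$.

**#1 Prove that for each $\eta>0$ there is $L=L(l,\eta)\ge1$ with $h(v/L)\le\eta h(v)$ for all $v<1$.**

Put $\eta_0=1/(4l)$. Let $B>1$, and suppose that $Bv<1$, $y=h(v)>0$ and $h(Bv)\le(1+\eta_0)y$. Form $s'$ by replacing each rank below $v$ by an independent uniform point of $[v,Bv]$, and sorting. Sorting does not increase sup-norm distances, so (6) applies.

On $\{u_1<v\}$, the relative density of $s'$ is at most $\gamma=(1+\frac1{B-1})^l-1$. Off this event, $A_y=0$. Taking expectations gives $1\le\frac12+4l\gamma$, which is false for large $B=B(l)$. For that $B$, we conclude that $h(Bv)\ge(1+\eta_0)h(v)$ whenever $Bv<1$. Iterating proves the claim.

**#2 Prove that for each $\eta>0$ there is $N_0=N_0(l,\eta)>1$ such that, whenever $v<1$ and $y=h(v)>0$,**

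$$\mathbb E\big[(A_y-\omega)_+;\ u_1\le v/N_0\big]\le\eta.\tag{7}$$

Put $\lambda_j=1/\max(h_j,y)$, $\lambda_{l+1}=0$ and $B_j=-\sum_{i\le j}h_ig_i$. Summation by parts gives

$$A_y-\omega=-\sum_i\lambda_ih_ig_i=\sum_{j=1}^l(\lambda_j-\lambda_{j+1})B_j\le\sum_{j:\,u_{j+1}>v}\lambda_j(B_j)_+,$$

because $\lambda_j$ is nonincreasing and $\lambda_j=\lambda_{j+1}$ when $u_{j+1}\le v$.

Fix $j$, and work on $E=\{u_1\le v/N_0,\ u_{j+1}>v\}$. Put $p=\max(u_j,v)$, so that $\lambda_j=1/h(p)$. Take $L=L(l,\eta')$ from #1. Replace the first $j$ ranks by sorted independent uniform points of $[p/(2L),p/L]$. The new deficits are at most $\eta'h(p)$, and no deficit changes by more than $h(p)$. By (1) and (2),

$$\lambda_jB_j\le2l\eta'\omega(s)+2l\,\omega(s').$$

Given $s'$, we must have $Lu_j'\le p\le2Lu_j'$ and $u_1\le p/N_0$. The possible values of $(u_1,\dots,u_j)$ thus have volume at most $(2Lu_j')^j/N_0$. The transition density is $j!(2L/p)^j\le j!(2/u_j')^j$. So the relative density of $s'$ on $E$ is at most $j!(4L)^j/N_0$.

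Summing over $j$ bounds the left side of (7) by

$$2l^2\eta'+2l^2\,l!\,(4L)^l/N_0.$$

Choose $\eta'$ small and then $N_0$ large.

**#3 Bound the contribution of lists with a gap.** Let $t\le\tau<1/2$, $1\le k\le l$ and $0<\eta\le1$. For $b_1,\dots,b_k\le\tau$, put

$$E=\{u_i\le b_i\text{ for }i\le k,\ u_{k+1}>2\tau\}.$$

We claim that some $v\in[\tau,2\tau]$ satisfies

$$\mathbb E[A_{h(v)};E]\le2l\eta+4l\cdot l!\,(2K/\eta)^{k-1}\prod_{i\le k}\frac{b_i}\tau.\tag{8}$$

Split $[\tau,2\tau]$ into $n\le2K/\eta$ intervals $I_m$, on each of which $h$ varies by a factor of at most $1+\eta$. Fix $v_m\in I_m$. Independently of $s$, choose $m$ with probability proportional to $|I_m|^k$. Replace the first $k$ ranks by sorted independent uniform points of $I_m$.

On $E$, Eq. (6) applies with $y=h(v_m)$. The relative density of $s'$ on $E$ is at most

$$\frac{k!\prod_ib_i}{\sum_m|I_m|^k}\le k!\,n^{k-1}\prod_i\frac{b_i}\tau.$$

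So (8) holds on average over $m$, and hence for some $v_m$.

**#4 Conclude by induction.** Put $\eta=(6l)^{-l-2}$, and take $N_0$ from #2. For a large constant $N=N(l)\ge2N_0$, set

$$\tau_0=tN_0^{1/\eta},\qquad\tau_1=N\tau_0,\qquad\tau_k=NK^{1/k}\tau_{k-1}\quad(2\le k\le l).$$

Suppose that $2\tau_l<1$. Define

$$G_k=\{u_i\le2\tau_{i-1}\text{ for all }i\le k+1\},\qquad e_k=1-\nu(G_k).$$

Among the points $v=tN_0^m$ with $1\le m\le1/\eta$, one satisfies $\nu(v/N_0<u_1\le v)\le\eta$. Since $A_{h(v)}=0$ when $u_1>v$, Eq. (7) gives

$$1=\mathbb EA_{h(v)}\le\nu(u_1\le v/N_0)+\eta+2l\eta.$$

Hence $e_0\le(2l+1)\eta$.

For $1\le k\le l$, apply (8) to $E=G_{k-1}\setminus G_k$, with $\tau=\tau_k$ and $b_i=2\tau_{i-1}$. We have

$$\prod_{i=1}^k\frac{\tau_k}{\tau_{i-1}}=\prod_{j=1}^k\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^j\ge NK^{k-1}.$$

For large $N$, some $v\in[\tau_k,2\tau_k]$ therefore satisfies $\mathbb E[A_{h(v)};E]\le(2l+1)\eta$. On $G_k$ we have $u_1\le v/N_0$, so (7) applies. Splitting $\mathbb EA_{h(v)}$ over $E$, $G_k$ and the complement of $G_{k-1}$ gives

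$$1\le(2l+1)\eta+\big(\nu(G_k)+\eta\big)+2l\,e_{k-1}.$$

Thus $e_k\le(2l+2)\eta+2l\,e_{k-1}$, and by induction $e_k\le(6l)^{k+1}\eta$. In particular $e_l<1$. But $G_l$ is empty, because $u_{l+1}=1>2\tau_l$. This contradiction shows that

$$1\le2\tau_l=2N^lN_0^{1/\eta}\,t\,K^{\overline\theta_l},$$

which is the lower bound. ∎

## 6. Discussion on Standard Losses and Two-Term Objectives

**Standard losses.** Call $\Phi$ *supermodular* if $\partial_i\Phi$ is nondecreasing in $r_j$ for all $j\ne i$. ListNet, ListMLE and RankNet are supermodular, because each is a linear function minus a sum of log-sum-exp terms. Such objectives cannot trade range for unlimited selectivity.

**Proposition 10** *Every equilibrium of a supermodular admissible objective satisfies $dQ/dP\le l^2$. For $l=2$, it also satisfies $\alpha\ge1/\sqrt3$.*

**Proof** All scores are at most zero, so supermodularity gives $\omega\ge\omega_0$. If $h_i=0$, it also gives $g_i\le g_i^0$, and $g_i^0\le l\omega_0$ by (1). Hence $f\le l^2\omega_0\le l^2\bar\omega$ on $(0,\alpha)$. For $l=2$ and $\alpha<1$, Eq. (5) gives $\omega_0\le\bar\omega\le3\alpha^2\omega_0$. ∎

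In our model, therefore, no admissible choice of score vector confines pairwise GARNet to the top 57% of the data.

**Two-term objectives.** The lower bounds depend on applying (A3) to the generated sample as well as the real ones. DiCGAN (Yao et al., 2022) instead adds a separately weighted ranking term to a Wasserstein term. For $0<\alpha<1/2$, consider the following quadratic objective of that type:

$$\Phi(r)=-\tfrac12(1-r_1+r_2)^2+\alpha^2(r_1+r_2-2r_3).$$

It satisfies (A1), (A2) and (A4), and it satisfies (A3) for the two real samples. For $h(u)=2(u-\alpha)_+$, Eq. (3) gives

$$\tfrac12f(u)=1-2u+h(u)-\int_0^1h+\alpha^2=2(\alpha-u)_+.$$

By (4), this profile gives an equilibrium with cutoff $\alpha$. At $t=2\alpha$ its range is $(1-\alpha)/\alpha<2/t$. The exponential cost thus comes from ranking the generated sample under the same order-sensitive loss as the real ones. Pairwise data alone do not force it.

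## 7. Conclusion

Among admissible losses, adversarial ranking can be made arbitrarily selective even with pairwise preferences. The least score range for pairs is $\exp(\Theta(t^{-3}))$. Longer lists reduce the power of $1/t$ in the exponent, but only to about $1/\ln l$. We have not determined the exact power for $l\ge3$. Our results concern exact population equilibria with unrestricted rankers, and they make no claim about finite networks or training dynamics.

## Appendix A. Proof of the Upper Bound in Theorem 9

Theorem 7 covers $l=2$, so let $l\ge3$. Fix $\delta\in(0,1)$ and let $K\to\infty$. The positive constants $c$ and $C$ depend only on $l$ and $\delta$ and may change between lines. All $o(1)$ terms are uniform in $h$ and $u$.

The objective has stages $j=2,\dots,l$. Stage $j$ compares the first item with its $j$ strongest competitors. Gates switch it off unless the remaining items also have small enough deficits.

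**#1 Define the objective.** For $2\le j\le l$, put

$$\beta_j=j+1+\delta,\qquad\tau_{l+1}=1,\qquad\tau_j=\tau_{j+1}K^{-(1-\delta)/\beta_j}.$$

Set $W_l=1$, $W_{j-1}=W_j(\ln K)/\tau_j$ and $M_j=W_j\tau_j^{-\beta_j}$. Then

$$M_{j-1}=M_jK^{1-\delta}\ln K,\qquad M_j\le K^C.$$

Use the barrier $\underline h(u)=u^K$ for $u>\tau_2$. Put $\varepsilon=e^{-(\ln K)^2}$ and $\sigma=\varepsilon\tau_2^K$. Note that $K^C\varepsilon\to0$ for every $C$.

Let $\xi_2,\dots,\xi_{l+1}$ be independent and uniform on $[0,\sigma]$, and define

$$Z_j(r)=jr_1-\mathbb E\big[\text{sum of the $j$ largest of }r_2+\xi_2,\dots,r_{l+1}+\xi_{l+1}\big].$$

This is a smoothed top-$j$ margin of the kind used by Lapin et al. (2015). It satisfies (A1)–(A3), with $\partial_1Z_j=j$ and $-1\le\partial_iZ_j\le0$ for $i\ge2$.

For $h\in\mathcal H$ and $3\le j\le l$, define the gate level

$$Y_j=\varepsilon^{-2j}\tau_j^{-1}\int_{2\tau_j}^{3\tau_j}h.$$

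For large $K$,

$$h(2\tau_j)\le Y_j\le\varepsilon^{-2l}h(3\tau_j),\qquad Y_{j-1}\le\varepsilon^2Y_j\quad(j\ge4).\tag{9}$$

Let $\phi_j$ and $\chi_j$ vanish at zero and have derivatives

$$\phi_j'(z)=W_j\max(z_+^{1/K},\tau_j)^{-\beta_j},\qquad\chi_j'(z)=\exp\big(-z_+/(\varepsilon Y_j)\big).$$

Finally, set

$$V_2=\phi_2(Z_2),\qquad V_j=\phi_j(Z_j)+\chi_j(V_{j-1}+\varepsilon Z_j),\qquad\Psi_h=V_l.$$

All $\phi_j$ and $\chi_j$ are increasing, concave and continuously differentiable, and $\partial_1V_l>0$. So $\Psi_h$ is admissible. Its gradient is bounded by $K^C$. The levels $Y_j$ are positive and continuous in $h$, so the continuity hypothesis of Lemma 6 holds.

Put $\Pi_j=\prod_{i>j}\chi_i'(V_{i-1}+\varepsilon Z_i)\in(0,1]$. By the chain rule,

$$\nabla\Psi_h=\sum_{j=2}^l\Pi_j\,\phi_j'(Z_j)\nabla Z_j+O(\varepsilon).$$

Let $F_j$ be the contribution of the $j$th summand to $f(u)/l!$. Only lists with $u_1=u$ can contribute positively. On every list,

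$$h_j-l(h_1+\sigma)\le Z_j\le h_2+\dots+h_j,\qquad-K^C(h_1+\sigma)\le V_j\le K^Ch_j.\tag{10}$$

**#2 Locate a contact point.** Let $u>\tau_2$ satisfy $h(u)=u^K=:y$. Then $\sigma\le\varepsilon y$. Call gate $j$ *open* if $y<\varepsilon^{2l}Y_j$. By (9), the open gates are $k+1,\dots,l$ for some $2\le k\le l$.

If $k<l$, then $h(u)<h(3\tau_{k+1})$. If $k>2$, then $(2\tau_k)^K\le Y_k\le\varepsilon^{-2l}u^K$. Since $\varepsilon^{1/K}\to1$, in all cases

$$\tau_k\le u\le3\tau_{k+1}.$$

Put $w=\varepsilon^{-(2l+2)/K}-1=O((\ln K)^2/K)$. If $j\ge k$ and $\tau_j\le u$, then

$$\frac{M_2(uw)^{j-1}}{W_ju^{-2-\delta}}=\frac{M_2}{M_j}\Big(\frac u{\tau_j}\Big)^{\beta_j}w^{j-1}\le C(\ln K)^{j-2}(K^{1-\delta}w)^{j-1}=o(1).\tag{11}$$

**#3 Estimate the open gates.** For $j\ge k$, define

$$\Sigma_j=\sum_{i>j}\frac{h_i}{Y_i},\qquad\Gamma_j=\int_{u<u_{j+1}<\dots<u_l<1}e^{-\Sigma_j},\qquad T_j=W_j\Gamma_ju^{-2-\delta},$$

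with $\Gamma_l=1$.

If $u_1=u$, Eq. (10) shows that the argument of $\chi_i$ is at least $\varepsilon h_i-K^Cy$. The gates $i>j$ are open, so

$$\Pi_j\le e^{-\Sigma_j}+K^C\varepsilon\qquad\text{when }u_1=u.\tag{12}$$

If $u_j=u$, the argument of $\chi_i$ is at most $\varepsilon h_i+K^Ch_{i-1}$. Using $h_j\le\varepsilon^2Y_{j+1}$ and (9), we obtain

$$\Pi_j\ge\exp\big(-\Sigma_j-K^C\varepsilon(1+\Sigma_j)\big)\ge e^{-\Sigma_j}-K^C\varepsilon\qquad\text{when }u_j=u.\tag{13}$$

Next suppose that $u<\tau_j$, so that $j>k$. Insert a point $v\in(u,2\tau_j)$ into $(u_{j+1},\dots,u_l)$, sort, and index the result by $j,\dots,l$. Entries larger than $v$ keep their indices. Every other entry has deficit at most $Y_j$, so its factor in the integrand of $\Gamma_{j-1}$ is at least $e^{-1}$. The insertion map is piecewise volume-preserving and at most $l$-to-one. Hence $l\,\Gamma_{j-1}\ge e^{-l}\tau_j\Gamma_j$, which gives

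$$T_j\le CT_{j-1}/\ln K\qquad\text{when }u<\tau_j.\tag{14}$$

**#4 Bound the stages $j\ge k$.** Consider lists with $u_1=u$ and $u_j=v$. If $v\ge u(1+w)$, then $Z_j\ge v^K-2ly\ge v^K/2$. Otherwise we use $\phi_j'\le M_j$. By (12), these lists contribute at most

$$j\Gamma_j\left[M_j(uw)^{j-1}+(1+o(1))W_j\int_u^\infty\max(v,\tau_j)^{-\beta_j}\frac{(v-u)^{j-2}}{(j-2)!}\,dv\right]+K^C\varepsilon.\tag{15}$$

If $u<\tau_j$, the bracket is at most $CW_j\tau_j^{-2-\delta}$. Hence

$$F_j\le CT_j+K^C\varepsilon\qquad\text{when }u<\tau_j.\tag{16}$$

If $u\ge\tau_j$, then $j$ times the integral in (15) equals

$$\frac{j\,u^{-2-\delta}}{(2+\delta)(3+\delta)\cdots(j+\delta)}\le\frac2{2+\delta}\cdot\frac{u^{-2-\delta}}{(j-1)!}.$$

In this case we also count the lists with $u_j=u$. On them $Z_j\le ly$, so $\phi_j'(Z_j)\ge(1-o(1))W_ju^{-\beta_j}$. Moreover, $\partial_jZ_j=-1$ unless $j<l$ and $h_{j+1}\le y+\sigma$. By the barrier, this exception forces $u_{j+1}\le u+\varepsilon$, so it has volume at most $\varepsilon$. The first $j-1$ ranks range over a volume $u^{j-1}/(j-1)!$. By (13), these lists contribute at most

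$$-(1-o(1))\,T_j/(j-1)!+K^C\varepsilon.$$

Combining this with (15) and (11) gives

$$F_j\le-cT_j+K^C\varepsilon\qquad\text{when }j\ge k\text{ and }\tau_j\le u.\tag{17}$$

**#5 Bound the stages $j<k$.** Here gate $k$ is not open, $\Pi_j\le\chi_k'\Pi_k$, and $\phi_j'\le M_2$. Consider lists with $u_1=u$. If $u_k\ge u(1+w)$, then

$$h_k\ge\varepsilon^{-2l-2}y\ge\varepsilon^{-2}Y_k.$$

By (10), the argument of $\chi_k$ is then at least $\varepsilon h_k/2$. Hence $\chi_k'\le\exp(-\varepsilon^{-2}/2)\le\varepsilon$.

On the remaining lists, $(u_2,\dots,u_k)$ ranges over a volume of at most $(uw)^{k-1}$. By (12) and (11),

$$F_j\le lM_2(uw)^{k-1}\Gamma_k+K^C\varepsilon=o(T_k)+K^C\varepsilon.\tag{18}$$

**#6 Conclude.** Let $n\ge k$ be the largest index at most $l$ with $\tau_n\le u$. By (14), $\sum_{j>n}T_j=o(T_n)$ and $T_n\ge T_l\ge1$. Adding (16), (17) and (18) gives

$$\frac{f(u)}{l!}\le-(c-o(1))\sum_{j=k}^nT_j+K^C\varepsilon<0$$

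for large $K$. Lemma 6 therefore applies.

Write $\tau_2=K^{-\theta}$, where $\theta=(1-\delta)\sum_{j=2}^l1/\beta_j$. Given a small $t$, choose $K$ so that $t=2\tau_2$. Then

$$\Lambda_l(t)\le\ln(2t^{-K})=\ln2+(2/t)^{1/\theta}\ln(1/t).$$

Since $\theta\to\underline\theta_l$ as $\delta\to0$, the upper bound follows. ∎
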